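# A short proof of the risk bound for dimension reduction over a general class of functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X,Y)$ take values in $\mathbb{R}^p\times\mathbb{R}$, and suppose that its regression function is a Lipschitz function of $\varphi(X)$ for an unknown map $\varphi$ in a given class $\mathscr F$. Paris (2012) constructed a nearest neighbor estimate for this model and proved an explicit risk bound with leading term $n^{-2/(2+d)}$, where $d$ is the reduced dimension. We give a short, self-contained proof of this bound, for the same estimate and the same constant. It uses one comparison inequality, applied twice, and one volume computation. The regression functions of $Y$ on the transformed predictors never appear, so the stability assumption originally placed on them is not needed. The remainder terms also become smaller.

**Index Terms** – Dimension reduction, regression, nearest neighbor, data splitting.

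**AMS 2000 Classification** – 62G08, 62H12.

## 1 Introduction

A Lipschitz regression function
$$r(x):=\mathbb E(Y|X=x)$$
of $p$ variables can be estimated from $n$ observations at the rate $n^{-2/(2+p)}$, and in general no faster (see Györfi et al, 2002). Dimension reduction seeks a better rate by assuming that $r$ depends on the predictor through a few features only.

Linear features are the subject of sufficient dimension reduction (Li, 1991; Cook and Li, 2002). In that setting, Cadre and Dong (2010) obtained the low-dimensional rate for a nearest neighbor estimate computed on estimated features. Paris (2012) allowed the features to be given by any map in a totally bounded class $\mathscr F$. His procedure estimates the reduced dimension $d$, and then selects a map from a finite covering by data splitting. His main result, Theorem 4.1, is a risk bound valid for every $n$ which, under an entropy condition, gives
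$$\mathbb E\big(r(X)-\hat r(X)\big)^2=O\big(n^{-2/(2+d)}\big).$$
For a minimax study of such composite models, see Paris (2014).

The original proof passes through a two-sided uniform deviation inequality, a theorem on the estimated dimension, and an intermediate risk bound whose three main terms are treated separately. One of these terms requires a perturbation lemma for nearest neighbors, modeled on Cadre and Dong (2010) and proved in a supplement. That lemma assumes that $r_\varphi(u):=\mathbb E(Y|\varphi(X)=u)$ is stable with respect to $\varphi$.

The purpose of this paper is to give a simpler proof. It differs from the original in three ways.

1. We condition on the original predictors rather than on their images. An approximate map then serves only to choose $k$ indices, and its effect is controlled by the triangle inequality. This replaces the perturbation lemma and removes the functions $r_\varphi$.
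2. We compare each candidate with a single reference function. One one-sided inequality then covers underestimation of $d$, overestimation of $d$, and the selection of the map.
3. We analyze only the estimate built with the true dimension, so no intermediate bound involving the random dimension is needed.

The tools themselves are known. Selection by data splitting and the bias-variance decomposition for nearest neighbors are classical (Györfi et al, 2002, Chapters 6 and 7). The closest precedent for the first point is Theorem 10 of Klock et al (2021), which bounds the risk of nearest neighbor regression under a perturbed linear projection without a stability assumption. Step 1 of Section 5.2 is a bounded, nonlinear analogue of that result. The packing argument in Lemma 6.2 is also standard; see Evans et al (2002), Liitiäinen et al (2008) and Chapter 2 of Biau and Devroye (2015). We prove everything we use, apart from Hoeffding's inequality and textbook analysis.

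Section 2 sets up the model. Sections 3 and 4 define the estimates of $d$ and $r$ and state the results. These are proved in Section 5, using two elementary lemmas proved in Section 6.

## 2 Model and tools for dimension reduction

The setting is that of Paris (2012). The pair $(X,Y)$ takes values in $\mathscr X\times\mathbb R$, where $\mathscr X\subset\mathbb R^p$. All functions are measurable, $\|.\|$ is the Euclidean norm, and $\|.\|_\infty$ is the supremum norm over $\mathscr X$. For a class $\mathscr G$, we write $N(\mathscr G,\varepsilon)$ for the least number of $\|.\|_\infty$-balls of radius $\varepsilon$ whose union contains $\mathscr G$.

Fix $B,L,R>0$. Let $\mathscr F$ be a class of maps $\mathscr X\to\mathbb R^p$. Let $\mathscr L$ be a class of real functions on the open ball of $\mathbb R^p$ with center $0$ and radius $R$, each bounded by $L$ and $L$-Lipschitz. Denote by $S(\varphi)$ the linear span of $\varphi(\mathscr X)$. For $\ell=1,\dots,p$, put
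$$\mathscr F_\ell:=\{\varphi\in\mathscr F:\dim S(\varphi)\le\ell\},\qquad \mathscr M_\ell:=\{f\circ\varphi: f\in\mathscr L,\ \varphi\in\mathscr F_\ell\},\qquad \mathscr M:=\mathscr M_p .$$

**Assumption (A1)** – *$r\in\mathscr M$.*

**Assumption (A2)** – *The class $\mathscr F$ is totally bounded for $\|.\|_\infty$, and its elements satisfy $\|\varphi\|_\infty<R$.*

**Assumption (A3)** – *Each $m\in\mathscr M$ satisfies $|Y-m(X)|\le B$ almost surely.*

These assumptions give $|r|\le L$ and $|Y|\le B+L$ almost surely. The class $\mathscr M$ is totally bounded, by (A2), the Arzelà–Ascoli theorem and the inequality
$$\|f\circ\varphi-f'\circ\varphi'\|_\infty\le\sup|f-f'|+L\|\varphi-\varphi'\|_\infty .$$
It is therefore separable, so the extrema over $\mathscr M$ below are measurable and one null set suffices in (A3).

The risk of a bounded function $g$ is $Q(g):=\mathbb E(Y-g(X))^2$, and
$$Q(g)-Q(r)=\mathbb E\big(g(X)-r(X)\big)^2. \tag{2.1}$$
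When $g$ depends on data, $Q(g)$ is computed with the data held fixed. Let $R_\ell:=\inf_{\mathscr M_\ell}Q$, with $\inf\emptyset=+\infty$, so that $R_p=Q(r)$. As in equations (2.3) and (2.5) of Paris (2012), the *reduced dimension* is
$$d=\min\{\ell: r\in\mathscr M_\ell\}=\min\{\ell:R_\ell=R_p\}. \tag{2.2}$$
That paper identifies the two minima, and we do the same; Remark 5.1 shows how to dispense with this. We may thus fix a representation
$$r=f\circ\varphi^*,\qquad f\in\mathscr L,\quad\varphi^*\in\mathscr F_d. \tag{2.3}$$
Finally, the *last drop of the risk* is $\gamma(\mathscr M):=\inf_{\ell<d}(R_\ell-R_p)>0$.

## 3 Estimation of the reduced dimension

Let $(X,Y),(X_1,Y_1),\dots,(X_{2n},Y_{2n})$ be i.i.d. The observations with index at most $n$ form the sample $\mathscr D_1$, and the others form $\mathscr D_2$. Put
$$\hat Q(g):=\frac1n\sum_{i=1}^n\big(Y_i-g(X_i)\big)^2,\qquad \hat R_\ell:=\inf_{m\in\mathscr M_\ell}\hat Q(m).$$
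Given a threshold $\gamma>0$, the dimension is estimated by
$$\hat d:=\min\{\ell:\hat R_\ell\le\hat R_p+\gamma\}.$$
For $t>0$, write
$$a_n(t):=N\Big(\mathscr M,\frac{t}{12(B+2L)}\Big)\exp\Big(-\frac{nt^2}{18B^4}\Big),$$
and let $a_n(+\infty):=0$.

**Proposition 3.1.** *Assume* (A1) *to* (A3). *Let $0<\gamma<\gamma(\mathscr M)$ and $\delta:=\min\{\gamma,\gamma(\mathscr M)-\gamma\}$. Then, for every $n\ge1$,*
$$\mathbb P(\hat d\ne d)\le a_n(\delta).$$

## 4 Fast-rate estimation of the regression function

For $\varphi:\mathscr X\to\mathbb R^p$ and $1\le k\le n$, let $I_{\varphi,k}(x)$ be the set of the $k$ indices $i\in\{n+1,\dots,2n\}$ for which $\|\varphi(X_i)-\varphi(x)\|$ is smallest. Ties go to the smaller index. The corresponding nearest neighbor estimate is
$$g_{\varphi,k}(x):=\frac1k\sum_{i\in I_{\varphi,k}(x)}Y_i .$$
For each $\ell$ with $\mathscr F_\ell\neq\emptyset$, set
$$k_\ell:=\lfloor n^{2/(2+\ell)}\rfloor,\qquad \rho_\ell:=n^{-1/(2+\ell)},$$
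and let $\mathbf F_\ell$ be the set of centers of a smallest $\rho_\ell$-covering of $\mathscr F_\ell$. Let $\hat r_\ell$ minimize $\hat Q$ over the finite family $\{g_{\varphi,k_\ell}:\varphi\in\mathbf F_\ell\}$. The estimate defined in equation (4.5) of Paris (2012) is then
$$\hat r:=\hat r_{\hat d}.$$

His bound involves the quantities
$$\begin{aligned}
C_1&:=\max\Big\{1;\ 8(B+L)^2;\ 8(B+L)^4;\ 20L^2;\ 96L^2R^2\,4^{1/d}\big(\tfrac{d-2}{2}\big)^{4/d}\Big\},\\
\mathbf A_n(\gamma)&:=a_n\big(\gamma(\mathscr M)-\gamma\big)+a_n(\gamma),\\
\mathbf B_n&:=\frac{p}{n^{d/(2+d)}}\,N\big(\mathscr F,n^{-1/(2+d)}\big)\exp\Big(-\frac{n^{(d-2)/(2+d)}}{C_1}\Big).
\end{aligned}$$

**Theorem 4.1.** *Assume* (A1) *to* (A3) *and $d\ge3$. If $0<\gamma<\gamma(\mathscr M)$, then for every $n\ge1$,*
$$\mathbb E\big(r(X)-\hat r(X)\big)^2\le 5C_1n^{-2/(2+d)}+C_1\Big\{\frac{\mathbf A_n(\gamma)}2+\frac{\mathbf B_n}{p}\Big\}. \tag{4.1}$$
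*In particular,*
$$\mathbb E\big(r(X)-\hat r(X)\big)^2\le 5C_1n^{-2/(2+d)}+C_1\Big\{2\mathbf A_n(\gamma)+\mathbf B_n+\frac1{\sqrt n}\Big\}. \tag{4.2}$$

Inequality (4.2) is Theorem 4.1 of Paris (2012). There it is stated under the further assumption (A4) that $|r_\varphi-r_{\varphi^*}|\le L\|\varphi-\varphi^*\|_\infty$ for all $\varphi\in\mathscr F$.

The term $\mathbf A_n(\gamma)$ decays exponentially in $n$. Under the entropy condition below, the product of the last two factors of $\mathbf B_n$ tends to $0$. This gives the rate of convergence.

**Corollary 4.2.** *If moreover $\log N(\mathscr F,\varepsilon)\le A\varepsilon^{-\beta}$ for all $\varepsilon>0$, where $A>0$ and $0<\beta<d-2$, then $\mathbb E(r(X)-\hat r(X))^2=O(n^{-2/(2+d)})$.*

**Remark 4.3.** As in the definition given by Paris (2012), the centers of a covering are unrestricted. Hence $K:=\operatorname{Card}\mathbf F_d\le N(\mathscr F,\rho_d)$. The proof applies equally to arbitrary finite $\rho_\ell$-coverings, for instance with centers required to lie in $\mathscr F_\ell$. It then gives (4.1) with $K$ in place of $N(\mathscr F,\rho_d)$. So (4.2) still holds whenever $K\le pN(\mathscr F,\rho_d)$, a counting inequality on which display (7.1) of the original proof also relies.

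## 5 Proofs

For two bounded functions $g$ and $h$, write
$$\Delta(g,h):=\big[Q(g)-Q(h)\big]-\big[\hat Q(g)-\hat Q(h)\big].$$

### 5.1 Proof of Proposition 3.1

Let $Z:=\sup_{m\in\mathscr M}\Delta(m,r)$. Every $m\in\mathscr M$ satisfies $\hat Q(m)\ge\hat Q(r)+Q(m)-R_p-Z$, and $\hat Q(r)\ge\hat R_d$ because $r\in\mathscr M_d$. Taking the infimum over $\mathscr M_\ell$ gives
$$\hat R_\ell\ge\hat R_d+(R_\ell-R_p)-Z,\qquad \ell=1,\dots,p .$$
Suppose that $Z<\delta$. For $\ell=p$, we get $\hat R_d\le\hat R_p+\gamma$. For $\ell<d$, since $\hat R_d\ge\hat R_p$, we get
$$\hat R_\ell\ge\hat R_p+\gamma(\mathscr M)-Z>\hat R_p+\gamma .$$
Hence $\hat d=d$, and it remains to bound $\mathbb P(Z\ge\delta)$.

Let $\varepsilon:=\delta/(12(B+2L))$, and choose one element of $\mathscr M$ in each ball of a smallest $\varepsilon$-covering of $\mathscr M$. This gives a set $\mathscr G\subset\mathscr M$ of at most $N(\mathscr M,\varepsilon)$ functions, and every $m\in\mathscr M$ is within $2\varepsilon$ of some $g\in\mathscr G$. By (A3), almost surely,
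$$\big|(Y-m(X))^2-(Y-g(X))^2\big|\le 2B\cdot2\varepsilon\le\delta/3,$$
and the same holds at each observation. Thus $\Delta(m,r)\le\Delta(g,r)+2\delta/3$. Lemma 6.1 with $b=B$ now yields
$$\mathbb P(Z\ge\delta)\le\mathbb P\Big(\max_{g\in\mathscr G}\Delta(g,r)\ge\frac\delta3\Big)\le N(\mathscr M,\varepsilon)\exp\Big(-\frac{n\delta^2}{18B^4}\Big)=a_n(\delta).\qquad\square$$

### 5.2 Proof of Theorem 4.1

Write $\upsilon:=n^{-2/(2+d)}$, $k:=k_d$ and $\rho:=\rho_d$. Since $1/(2\upsilon)\le k\le1/\upsilon$, we have
$$1/k\le2\upsilon,\qquad (k/n)^{2/d}\le\upsilon,\qquad\rho^2=\upsilon. \tag{5.1}$$
Fix $\psi\in\mathbf F_d$ with $\|\psi-\varphi^*\|_\infty\le\rho$, and take $h:=g_{\psi,k}$ as the reference function. We have $\hat r=\hat r_d$ on the event $\{\hat d=d\}$, and $|\hat r-r|\le B+2L$ almost surely. By (2.1),
$$\mathbb E\big(\hat r(X)-r(X)\big)^2\le\mathbb E\big(h(X)-r(X)\big)^2+\mathbb E\big[Q(\hat r_d)-Q(h)\big]+(B+2L)^2\,\mathbb P(\hat d\ne d). \tag{5.2}$$

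**Step 1: the reference function.** Let $I:=I_{\psi,k}(X)$, and let $D$ be the $k$-th smallest of the distances $\|\varphi^*(X_i)-\varphi^*(X)\|$, $n<i\le2n$. Replacing $\varphi^*$ by $\psi$ changes each of these distances by at most $2\rho$. So the $k$ smallest distances for $\psi$ are at most $D+2\rho$. Passing back to $\varphi^*$ and using (2.3), we obtain
$$|r(X_i)-r(X)|\le L\|\varphi^*(X_i)-\varphi^*(X)\|\le L(D+4\rho)\qquad\text{for all } i\in I .$$
Now decompose
$$h(X)-r(X)=\frac1k\sum_{i\in I}\big(Y_i-r(X_i)\big)+\frac1k\sum_{i\in I}\big(r(X_i)-r(X)\big).$$
Given $X,X_{n+1},\dots,X_{2n}$, the set $I$ and the second sum are fixed, while the terms of the first sum are independent, centered and bounded by $B$. Therefore
$$\mathbb E\big(h(X)-r(X)\big)^2\le\frac{B^2}k+2L^2\,\mathbb ED^2+32L^2\rho^2\le\big(2B^2+32L^2R^2+32L^2\big)\upsilon .$$
The last inequality uses (5.1) and Lemma 6.2, applied to the points $\varphi^*(X),\varphi^*(X_{n+1}),\dots,\varphi^*(X_{2n})$ of $S(\varphi^*)$.

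For $d\ge3$, we have $4^{1/d}(\frac{d-2}2)^{4/d}\ge4^{-1/d}\ge\frac12$, so $C_1\ge48L^2R^2$. Also $C_1\ge8B^2$ and $C_1\ge20L^2$. Hence
$$\mathbb E\big(h(X)-r(X)\big)^2\le\big(\tfrac14+\tfrac23+\tfrac85\big)C_1\upsilon\le3C_1\upsilon. \tag{5.3}$$

**Step 2: the selection.** By construction $\hat Q(\hat r_d)\le\hat Q(h)$, so
$$Q(\hat r_d)-Q(h)\le\max_{\varphi\in\mathbf F_d}\Delta(g_{\varphi,k},h).$$
Given $\mathscr D_2$, the functions $g_{\varphi,k}$ are fixed and bounded by $B+L$. We apply Lemma 6.1 conditionally on $\mathscr D_2$ with $b=2(B+L)$, for which $2b^4\le4C_1$. With $K=\operatorname{Card}\mathbf F_d$, this gives
$$\mathbb P\big(Q(\hat r_d)-Q(h)\ge t\big)\le Ke^{-nt^2/(4C_1)},\qquad t>0 .$$
Integrating over $t$,
$$\begin{aligned}
\mathbb E\big[Q(\hat r_d)-Q(h)\big]&\le2\upsilon+K\int_{2\upsilon}^{\infty}\frac{t}{2\upsilon}\,e^{-nt^2/(4C_1)}\,\mathrm dt\\
&=2\upsilon+\frac{C_1K}{n\upsilon}\,e^{-n\upsilon^2/C_1}\ \le\ 2C_1\upsilon+\frac{C_1\mathbf B_n}p .
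\end{aligned} \tag{5.4}$$
The last inequality holds because $C_1\ge1$, $K\le N(\mathscr F,\rho)$, $n\upsilon=n^{d/(2+d)}$ and $n\upsilon^2=n^{(d-2)/(2+d)}$.

Finally, $(B+2L)^2\le C_1/2$, and $\mathbb P(\hat d\ne d)\le\mathbf A_n(\gamma)$ by Proposition 3.1. Inserting these two bounds, (5.3) and (5.4) into (5.2) proves (4.1). $\square$

**Remark 5.1.** If the two minima in (2.2) differ, all the results hold with $d$ defined as the second one. Indeed, take $f_j\circ\varphi_j\in\mathscr M_d$ with risks tending to $Q(r)$. By (A2) and the Arzelà–Ascoli theorem, along a subsequence $\varphi_j\to\varphi^*$ and $f_j\to f$ uniformly, with $f$ $L$-Lipschitz on the closed ball of radius $R$. By (2.1), $r(X)=f(\varphi^*(X))$ almost surely. The following properties pass to the limit: $\|\varphi^*\|_\infty\le R$, $\dim S(\varphi^*)\le d$, $\min_{\psi\in\mathbf F_d}\|\psi-\varphi^*\|_\infty\le\rho$, and $\hat Q(r)\ge\hat R_d$ almost surely. The proofs use nothing else from (2.3).

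## 6 Technical results

We use the inequality of Hoeffding (1963, Theorem 2) in the following form. If $W_1,\dots,W_n$ are i.i.d. with values in an interval of length $c$, then for all $t>0$,
$$\mathbb P\Big(\mathbb EW_1-\frac1n\sum_{i=1}^nW_i\ge t\Big)\le e^{-2nt^2/c^2}.$$

**Lemma 6.1.** *Let $\mathscr G$ be a finite set of functions and $h$ a function, all nonrandom. Suppose that $|Y-g(X)|\le b$ almost surely for every $g\in\mathscr G\cup\{h\}$. Then, for all $t>0$,*
$$\mathbb P\Big(\max_{g\in\mathscr G}\Delta(g,h)\ge t\Big)\le\operatorname{Card}(\mathscr G)\,e^{-nt^2/(2b^4)}.$$

**Proof** – Apply Hoeffding's inequality to $W_i=(Y_i-g(X_i))^2-(Y_i-h(X_i))^2\in[-b^2,b^2]$, and sum over $g\in\mathscr G$. $\square$

**Lemma 6.2.** *Let $d\ge2$ and $1\le k\le n$. Let $U_0,\dots,U_n$ be i.i.d. points of norm at most $R$ in a Euclidean space of dimension at most $d$. Let $D_i$ be the $k$-th smallest of the distances $\|U_j-U_i\|$, $j\ne i$. Then*
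$$\mathbb ED_0^2\le16R^2(k/n)^{2/d}.$$

**Proof** – Embed the space isometrically in $\mathbb R^d$, and consider the open balls with centers $U_i$ and radii $D_i/2$ (empty if $D_i=0$). Since $D_i\le2R$, they lie in the ball with center $0$ and radius $2R$.

No point belongs to more than $k$ of them. To see this, suppose that the balls indexed by a set $J$ share a point, and choose $i\in J$ with $D_i$ largest. Every $j\in J$ satisfies
$$\|U_j-U_i\|<(D_j+D_i)/2\le D_i .$$
By the definition of $D_i$, this is possible for at most $k-1$ indices $j\ne i$.

Comparing volumes, we obtain $\sum_{i=0}^n(D_i/2)^d\le k(2R)^d$. The $D_i$ are identically distributed, so $\mathbb ED_0^d\le(4R)^dk/(n+1)$. Jensen's inequality $\mathbb ED_0^2\le(\mathbb ED_0^d)^{2/d}$ completes the proof. $\square$
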